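# Transmission as a Substitute for Carbon Pricing in Multi-value Expansion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much control a transmission planner has over a competitive electricity market. In the multi-value expansion planning (MEP) model of Degleris, El Gamal, and Rajagopal, the planner chooses the network and the market then dispatches at least cost. We answer the question exactly for a planner who may add junctions as well as lines. Every full-dimensional, centrally symmetric polytope inside the injection region of a DC network is the injection region of an arbitrarily cheap expansion. In particular, any emissions cap can be built out of wires. We deduce a converse to Hogan's revenue adequacy theorem, which characterizes all the dispatches and prices that the planner can induce. With fixed generator capacities, firm demand, and one constant load, feasible dispatches can be induced if and only if their fuel cost is a convex function of demand. This decides when transmission can replace a carbon tax. For independent random loads, MEP has the same value as central planning with high probability, even with exponentially many scenarios. For $m$ uniform loads, the planner controls almost every scenario up to a sharp threshold of $(2.139\ldots)^m$ scenarios.

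## 1 Introduction

Many governments have emissions targets but no carbon price. Their electricity markets dispatch generators on private cost, so policy has to act through the grid on which the market runs. Degleris, El Gamal, and Rajagopal [1] model this situation as *multi-value expansion planning* (MEP), in which a planner invests to optimize any function of the market outcome. They describe the market as partially controllable, and they compute locally optimal plans from a given list of candidate lines.

In this paper, we ask how controllable the market is. Which outcomes can transmission investment bring about, and can it do everything that a carbon tax does?

One might expect that a large change in dispatch needs a large investment. However, a line's rating limits the angle difference across it, however small the line is. We use this to build weak Wheatstone bridges, each of which imposes a prescribed linear constraint on the entire market. Apart from physical feasibility and price-taking behavior, the planner is then restricted only by a system of inequalities on congestion rents. We use these inequalities to determine when a carbon tax can be replaced, and how many scenarios a planning model needs before the market restricts the planner.

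## 2 Literature review

Emissions-aware planning without a carbon tax is studied in [2] and generalized in [1]. These works give algorithms and lower bounds, but do not characterize the outcomes that a planner can reach.

**Congestion by design.** It is well known that a new line can shrink the set of feasible dispatches; see Wu, Varaiya, Spiller, and Oren [3] and Bushnell and Stoft [4]. Closest to our construction, Blumsack, Lave, and Ilić [5] show that an investor can profit by building a congested Wheatstone bridge. Those results exhibit the effect in particular networks. We determine its full extent in every network.

**Revenue adequacy.** Hogan [6] proved that the congestion rent covers the value of every other feasible injection. Later work asks when this survives nonconvex physics [7, 8]. In production theory, the analogous inequalities guarantee an abstract convex set that explains the data, obtained by intersecting half-spaces [9]. We borrow that argument. To our knowledge, it is new that the set can be realized exactly by a power network, and by an arbitrarily small expansion of a given one.

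**Convex position.** Our use of convex position to tell scenarios apart resembles the argument of Crémer and McLean [10] for auctions. Our threshold relies on the theorem of Dyer, Füredi, and McDiarmid [11] on random polytopes and adapts their large deviation argument.

## 3 Expansion planning with an open candidate set

### 3.1 Dispatch model

We use the static model of [1, Section 4] without its quadratic regularizer. A *network* is a finite connected graph whose nodes are $n\ge2$ *buses* and any number of *junctions*, which have no injection. Line $k$ has susceptance $\beta_k>0$ and capacity $\beta_k\tau_k$. Its flow is $\beta_k$ times the angle difference across it, so we call $\tau_k>0$ its *angle limit*. This is $f_k^{\max}$ in [1].

We use standard facts about Kron reduction [12]. Given the bus angles $\theta\in\mathbf R^n$, each junction angle is a fixed convex combination of them. The injections are $z=B\theta$, where $B$ is symmetric positive semidefinite with null space spanned by $\mathbf 1$.

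Let $\Theta$ be the set of bus angles that satisfy all line limits. The *injection region* $P=B\Theta$ is a polytope in $Z=\{z:\mathbf 1^Tz=0\}$. It satisfies $P=-P$ and contains $0$ in its interior relative to $Z$.

**Assumption 1 (Separate buses).** Each bus holds either one generator or one load.

In scenario $s\in\{1,\dots,S\}$, the operator solves

$$
\begin{array}{ll}
\text{minimize} & c^Tg+\delta\,\mathbf 1^T(d^s-p)\\
\text{subject to} & 0\le g\le g_s^{\max},\quad 0\le p\le d^s\\
& z=(g,-p)\in P,
\end{array}\tag{1}
$$

where the variables are the generation $g$ and the served load $p$. The fuel costs satisfy $0\le c_i\le c_{\max}$, where $c_{\max}>0$. The curtailment cost is $\delta\in(0,\infty]$, and $\delta=\infty$ means that demand is firm. We call $c^Tg$ the *fuel bill*.

**Market outcomes.** Let $C_s(z)$ be the objective of (1), extended by $+\infty$ outside the device limits. A pair $(z,\nu)$ of injections and prices is *competitive* if $z$ minimizes $C_s(z)-\nu^Tz$ over $\mathbf R^n$. It is a *market outcome* if, in addition, $z$ lies in $P$ and maximizes the congestion rent $-\nu^Tz$ over $P$. By linear programming duality, market outcomes are exactly the solutions of (1) paired with their locational marginal prices.

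### 3.2 Expansions

**Assumption 2 (Open candidate set).** The planner may increase susceptances and add finitely many junctions and lines, with any positive angle limits. Costs are linear in added susceptance, and the unit cost of a new line depends only on its angle limit.

An *$\epsilon$-expansion* is an expansion whose cost and total added susceptance are both at most $\epsilon$.

**Definition (Implementability).** Pairs $(z^s,\nu^s)$, $s=1,\dots,S$, are *implementable* on a network if, for every $\epsilon>0$, they are all market outcomes on a single $\epsilon$-expansion of it. Dispatches are implementable if this holds for some prices. The implementation is *unique* in scenario $s$ if the expansions can be chosen so that $z^s$ is the only solution of (1).

**Discussion of assumptions.** A device can be given its own bus by a radial connection, so Assumption 1 mainly requires that the planner can attach lines there. Assumption 2 is the substantive one. The experiments in [1] use a fixed list of candidate lines, whereas we ask what the best list can achieve. Junctions are nodes of their model with zero demand and zero capacity. Unless we assert uniqueness, ties are broken in the planner's favor.

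### 3.3 Market and central planning

Given an objective $h$, consider

$$
\text{minimize}\quad \text{expansion cost}+\frac1S\sum_{s=1}^S h(g^s)
$$

over expansions and feasible dispatches that serve all demand. Let $J^{\rm central}$ be the infimum. Let $J^{\rm market}$ be the infimum when each dispatch must also solve (1), as in MEP.

If $e\ge0$ holds the emissions rates and $h(g)=(c+we)^Tg$, then $J^{\rm central}$ is the optimal cost of serving demand under a carbon tax $w$. The difference $J^{\rm market}-J^{\rm central}$ is the cost of not having the tax.

## 4 Illustrative example

Consider four buses joined in a star with ample capacity. Bus 1 has a dirty plant with cost 1, capacity 3, and emissions rate 1. Bus 2 has a clean plant with cost 2 and capacity 2. Bus 3 has firm demand 1, and bus 4 has firm demand 0, 1, or 2 in three scenarios.

The market uses only the dirty plant, and a tax $w>1$ reverses the merit order. Theorem 2 below lets the planner impose $|g_1+p_3-p_4/2|\le1$ with one bridge of negligible cost.

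| Policy | Dirty output by scenario | Mean emissions |
|---|---|---|
| None | $1,\ 2,\ 3$ | $2$ |
| One bridge | $0,\ 1/2,\ 1$ | $1/2$ |
| Carbon tax | $0,\ 0,\ 1$ | $1/3$ |

No network does better than this bridge, at any cost. By Theorem 5, the fuel bill must be convex in demand. The bill is total demand plus clean output, so clean output is convex too. It is at most 1 in the first scenario and 2 in the third, and hence at most $3/2$ in the second.

## 5 Implementable outcomes

In this section, we first construct the bridges. We then determine which injection regions and which market outcomes they can produce.

### 5.1 Bridge construction

Multiply all existing susceptances by $\rho>1$. For $j=1,\dots,J$, add two junctions $j^+$ and $j^-$, and join them by a *tie* of susceptance $ar$, where $a,r>0$. Join each bus $i$ to $j^\pm$ by a *leg* of susceptance $r(\mu_{ij}\pm v_{ij})$. Here $\mu_j\in\mathbf R^n$ is a probability vector, $\mathbf 1^Tv_j=0$, and $|v_{ij}|<\mu_{ij}$.

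Write $\Delta_j=\theta_{j^+}-\theta_{j^-}$. Conservation of power at $j^\pm$ reads $(\mu_j\pm v_j)^T\theta-\theta_{j^\pm}=\pm a\Delta_j$. Adding and subtracting these equations gives

$$
\theta_{j^+}+\theta_{j^-}=2\mu_j^T\theta,\qquad \Delta_j=\kappa v_j^T\theta,\qquad \kappa=\frac2{1+2a}.
$$

Bus $i$ therefore sends $2r\mu_{ij}(\theta_i-\mu_j^T\theta)-rv_{ij}\Delta_j$ into bridge $j$. With $V=[v_1\cdots v_J]$, the expanded network satisfies

$$
z=(A-r\kappa VV^T)\theta,\qquad \Delta=\kappa V^T\theta,\tag{2}
$$

where $A=\rho B+2r\sum_j(\mathbf{diag}(\mu_j)-\mu_j\mu_j^T)$ is positive semidefinite and does not depend on $V$.

We want $\Delta=Y^Tz$ for a prescribed matrix $Y$. This is a nonlinear condition on $V$, because the bridges disturb the angles that they measure. It nevertheless has an explicit solution.

**Lemma 1 (Exact bridges).** *Let $G=Y^TAY$ and*

$$
X=2\left(\kappa I+(\kappa^2I+4\kappa rG)^{1/2}\right)^{-1},\qquad V=AYX.
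$$

*Then (2) implies $\Delta=Y^Tz$.*

*Proof.* The matrix $X$ is symmetric, and diagonalizing $G$ shows that $\kappa X+\kappa rGX^2=I$. Since $Y^TV=GX$ and $V^T=XY^TA$,

$$
Y^T(A-r\kappa VV^T)=(I-\kappa rGX^2)Y^TA=\kappa XY^TA=\kappa V^T.\qquad\square
$$

### 5.2 Injection regions

**Theorem 2 (Attainable regions).** *Fix a network and $\tau>0$.*

*(a) Suppose $y_1,\dots,y_J\in\mathbf R^n$ satisfy $\tau\|By_j\|_1<2$. For every $\epsilon>0$, there is an $\epsilon$-expansion whose new lines all have angle limit $\tau$ and whose injection region is*

$$
Q=\{z\in P':|y_j^Tz|\le1,\ j=1,\dots,J\},\tag{3}
$$

*where $P'$ is a polytope with $P\subset P'\subset(1+\epsilon)P$.*

*(b) Conversely, for every $\alpha\in(0,1)$ there is an $\epsilon>0$ with the following property. Every $\epsilon$-expansion whose new lines have angle limits at least $\tau$ has a region of the form (3), with $(1-\alpha)P\subset P'\subset(1+\alpha)P$ and $\tau\|By_j\|_1\le2+\alpha$.*

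*Proof.* See Appendix A.1. $\square$

Any finite list of constraints satisfies (a) when $\tau$ is small, that is, when the new lines are electrically short. Therefore **every polytope $Q=-Q\subset P$ with nonempty interior in $Z$ is exactly the injection region of an arbitrarily cheap expansion**.

The effect does not depend on switching on lines from zero susceptance. For small $\tau$, the proof makes every ratio $|v_{ij}|/\mu_{ij}$ small. If balanced bridges ($V=0$) are already present, an arbitrarily small percentage increase in susceptances is enough.

**Emissions caps.** Extend $e$ by zero to the load buses and take $y=e/E$, where $E>0$. One bridge then imposes $e^Tg\le E$ for every demand and every pattern of generator availability.

**Overload penalties.** Suppose, for this paragraph only, that the operator may overload new lines at a penalty $M$ per unit. In the same bridge, the tie has capacity $u=ar\tau$ and carries $u\,e^Tg/E$, while the legs stay within their limits on $P'$. The operator therefore minimizes

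$$
C_s(z)+(Mu/E)\max(e^Tg-E,0)
$$

over $P'$. The proof allows any sufficiently small $r$, so for large $M$ we can take $u=wE/M$. The overloaded tie is then exactly a carbon tax $w$ on emissions above $E$.

### 5.3 A converse to revenue adequacy

Let $R_{st}=-(\nu^s)^Tz^t$ be the rent from the injections of scenario $t$ at the prices of scenario $s$.

**Theorem 3 (Implementable outcomes).** *Fix a network and pairs $(z^s,\nu^s)$ with every $z^s\in P$. The following are equivalent.*

1. *The pairs are market outcomes on some network with the same buses.*
2. *The pairs are competitive, $|R_{st}|\le R_{ss}$ for all $s,t$, and $R_{ss}>0$ whenever $\nu^s$ is not a multiple of $\mathbf 1$.*
3. *The pairs are implementable on the given network.*

*When these hold, the implementation is unique in every scenario $s$ such that $R_{ss}>0$ and $|R_{st}|<R_{ss}$ for all $t\ne s$.*

*Proof.* See Appendix A.2. $\square$

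Condition 2 does not mention the network. Once the grid can carry the desired dispatches, rebuilding it gives no more control than an arbitrarily small investment does.

**Corollary 4 (One scenario).** *Let $S=1$ and $\delta<\infty$. Every feasible dispatch with positive surplus $W=\delta\mathbf 1^Tp-c^Tg$ is uniquely implementable. If it runs generator $i$ at its capacity $g_i>0$, then it can be implemented with any profit in $[0,W)$ for that generator.*

*Proof.* Price the loads at $\delta$ and the generators at cost. This is competitive and has rent $W$. Raising the price of generator $i$ by $q/g_i$, where $0\le q<W$, keeps the pair competitive, pays profit $q$, and leaves rent $W-q>0$. Apply Theorem 3. $\square$

In particular, a merchant who designs the expansion can capture almost the entire social surplus.

## 6 Planning without a carbon tax

### 6.1 Convex fuel bills

With several scenarios, the inequalities in Theorem 3 are bilinear in dispatches and prices. When only demand varies, they can be replaced by linear ones.

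**Theorem 5 (Convexity criterion).** *Suppose that generator capacities do not depend on the scenario, demand is firm, and one load has the same positive demand in every scenario. Feasible dispatches $g^1,\dots,g^S$ are implementable if and only if there is a finite convex function $F$ with $c^Tg^s=F(d^s)$ for all $s$. Equivalently, there are vectors $\pi^s$ such that*

$$
c^T(g^t-g^s)\ge(\pi^s)^T(d^t-d^s)\qquad\text{for all }s,t.\tag{4}
$$

*If (4) has no solution, no network induces these dispatches. If the demands are distinct and $F$ is strictly convex, the implementation is unique in every scenario.*

*Proof.* See Appendix B.1. $\square$

A carbon tax makes $(c+we)^Tg$ convex in demand, but the fuel bill alone need not be convex. Under the hypotheses of the theorem, **transmission can reproduce a carbon tax exactly when the fuel bill under the tax is convex in demand**.

The theorem also removes the lower level of MEP. The value $J^{\rm market}$ equals that of the central planning problem with the linear inequalities (4) added. For linear $h$, the best implementable dispatches on a given network are found by one linear program in $(g^s,\pi^s)$.

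### 6.2 Random demand

Convexity places no restriction on values at points in convex position. Random points in high dimension tend to be in convex position, which suggests that the loads can tell the bridges which scenario has occurred. We prove this with a finite curtailment cost and arbitrary scenario-dependent capacities. Let $S\ge2$.

**Assumption 3 (Independent demand).** At $m$ of the load buses, the demands lie in $[0,1]$ and are independent across buses and scenarios. The other demands are arbitrary, and total demand never exceeds $Dm$.

The distributions may differ across buses and scenarios, so independence is needed only conditionally on weather and time of day.

**Theorem 6 (Complete control).** *Under Assumption 3, suppose each random demand has mean absolute deviation at least $\sigma>0$ about its median, and $\delta\ge4Dc_{\max}/\sigma$. With probability at least*

$$
1-2S^2\exp(-\sigma^2m/32),
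$$

*on every network, every family of feasible dispatches that serve all demand is uniquely implementable. On this event, $J^{\rm market}=J^{\rm central}$ for every objective $h$.*

*Proof.* See Appendix B.2. $\square$

For uniform demands we can find the exact exponential rate at which control of almost all scenarios is lost. Let $\omega=2\pi\exp(-\gamma-1/2)=2.139\ldots$, where $\gamma$ is Euler's constant.

**Theorem 7 (Sharp threshold).** *Suppose the random demands in Assumption 3 are uniform on $[0,1]$. Fix $\epsilon\in(0,1)$ and let $m\to\infty$.*

*(a) There is a constant $K=K(\epsilon,D)$ such that the following holds if $\delta\ge Kc_{\max}$ and $S\le(\omega-\epsilon)^m$. The demands determine a set $\mathcal S$ of scenarios with $\mathbf E|\mathcal S|=(1-o(1))S$. On every network, any feasible dispatches that serve all demand, and that solve (1) outside $\mathcal S$, are implementable, uniquely in $\mathcal S$.*

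*(b) There is a system with $D=10$ such that the following holds if $S\ge(\omega+\epsilon)^m$ is a multiple of 3. The demands determine a set of scenarios, of expected size $(1/3-o(1))S$, in which a carbon tax gives zero emissions. On every network and for every $\delta$, any family of market outcomes that serves all demand emits at least $m/2$ in each of these scenarios.*

*Proof.* See Appendix B.3. $\square$

**Interpretation.** Theorems 6 and 7(a) concern the sampled scenarios, which are what stochastic MEP optimizes. The savings need not carry over to new demands. With an open candidate set, the scenario model can therefore overstate what transmission achieves until the sample is exponentially large. The emissions cap of Section 5.2, by contrast, holds for all demands.

## 7 Conclusion

We characterized the market outcomes that transmission investment can induce. A planner who may add junctions can impose any emissions cap at negligible cost. In the setting of Theorem 5, the planner can reproduce a carbon tax exactly when its fuel bill is convex. For independent loads, that restriction is invisible in exponentially large samples.

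These are results about the DC planning model. The bridges rely on small lines whose limits are enforced, and an operator who could disconnect a tie would remove its constraint. The value of an MEP problem thus depends heavily on its candidate list and on its rules for line limits. The gap between market and central planning for a prescribed list of corridors remains open.

## References

1. A. Degleris, A. El Gamal, and R. Rajagopal. Gradient methods for scalable multi-value electricity network expansion planning. arXiv:2404.01255, 2024.
2. A. Degleris et al. Emissions-aware electricity network expansion planning via implicit differentiation. NeurIPS Workshop on Tackling Climate Change with Machine Learning, 2021.
3. F. Wu, P. Varaiya, P. Spiller, and S. Oren. Folk theorems on transmission access: proofs and counterexamples. *J. Regul. Econ.* 10, 1996.
4. J. Bushnell and S. Stoft. Electric grid investment under a contract network regime. *J. Regul. Econ.* 10, 1996.
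5. S. Blumsack, L. Lave, and M. Ilić. Topological elements of transmission pricing and planning. Carnegie Mellon working paper CEIC-06-08, 2006.
6. W. Hogan. Contract networks for electric power transmission. *J. Regul. Econ.* 4, 1992.
7. B. Lesieutre and I. Hiskens. Convexity of the set of feasible injections and revenue adequacy in FTR markets. *IEEE Trans. Power Syst.* 20, 2005.
8. S. Misra, M. Vuffray, A. Zlotnik, and A. Rudkevich. General revenue adequacy conditions for energy transport networks. arXiv:2605.21620, 2026.
9. H. Varian. The nonparametric approach to production analysis. *Econometrica* 52, 1984.
10. J. Crémer and R. McLean. Full extraction of the surplus in Bayesian and dominant strategy auctions. *Econometrica* 56, 1988.
11. M. Dyer, Z. Füredi, and C. McDiarmid. Volumes spanned by random points in the hypercube. *Random Structures Algorithms* 3, 1992.
12. F. Dörfler and F. Bullo. Kron reduction of graphs with applications to electrical networks. *IEEE Trans. Circuits Syst. I* 60, 2013.
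13. S. Finch and P. Sebah. Comment on "Volumes spanned by random points in the hypercube". *Random Structures Algorithms* 35, 2009.
14. D. Gatzouras and A. Giannopoulos. Threshold for the volume spanned by random points with independent coordinates. *Israel J. Math.* 169, 2009.

## A Technical results on implementable outcomes

### A.1 Attainable regions

*Proof of Theorem 2(a).* We use the construction of Section 5.1.

**Step 1: Susceptances.** Choose $\rho\in(1,1+\epsilon)$ so that scaling the existing lines is an $(\epsilon/2)$-expansion and $\rho\tau\|By_j\|_1<2$ for all $j$. Choose $a>0$ so that $\kappa>\rho\tau\|By_j\|_1$ for all $j$. Set

$$
v_j^0=\frac{\rho\tau}{\kappa}By_j,\qquad \mu_{ij}=|v_{ij}^0|+\frac{1-\|v_j^0\|_1}{n}.
$$

Then $\mu_j$ is a probability vector with $\mu_{ij}>|v_{ij}^0|$.

Take $V$ from Lemma 1 with $Y=\tau[y_1\cdots y_J]$. Its columns sum to zero because $\mathbf 1^TA=0$. As $r\to0$, we have $A\to\rho B$ and $X\to I/\kappa$, so $v_j\to v_j^0$. All legs therefore have positive susceptance for small $r$.

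**Step 2: Line limits.** Since the original network is connected, there is an integer $N$ with $\max_i\theta_i-\min_i\theta_i\le N\tau$ on $\Theta$. Build each leg as a chain of $N$ lines with angle limit $\tau$, each having $N$ times the leg's susceptance. This leaves (2) unchanged. Junction angles lie between the extreme bus angles, so these lines meet their limits whenever $\theta\in\Theta$.

Build each tie as one line with angle limit $\tau$. By Lemma 1, it meets its limit exactly when $|y_j^Tz|\le1$. The new lines have total susceptance $Jr(2N^2+a)$, so the whole construction is an $\epsilon$-expansion for small $r$.

**Step 3: The region.** The old lines were scaled uniformly, and the bridges attach only at buses. The old lines therefore meet their limits exactly when $\theta\in\Theta$. The injection region is (3) with

$$
P'=T_rP,\qquad T_r=(A-r\kappa VV^T)B^+,
$$

where $B^+$ is the pseudoinverse. On $Z$, we have $T_r\to\rho I$ as $r\to0$. In the norm with unit ball $P$, it follows that $\|T_r\|\le1+\epsilon$ and $\|T_r^{-1}\|\le1$ for small $r$. Hence $P\subset P'\subset(1+\epsilon)P$. $\square$

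*Proof of Theorem 2(b).* Let $L$ be the Laplacian of the original network on all its nodes. Let $L'$ be the Laplacian of the expansion after eliminating the new junctions. The form $x^TL'x$ is the minimum of the expanded Laplacian form over the values at those junctions. Setting those values to zero for the upper bound gives

$$
L\preceq L'\preceq L+2\epsilon I.
$$

Both matrices have null space spanned by $\mathbf 1$. Thus $(L')^+\to L^+$ as $\epsilon\to0$, uniformly over $\epsilon$-expansions.

Consequently, the linear map from injections to angle differences between old nodes converges uniformly. The polytope $P'$ defined by the limits of the old lines therefore lies between $(1-\alpha)P$ and $(1+\alpha)P$ for small $\epsilon$. Likewise, the reduced matrix $B'$ of the expansion satisfies $(B')^+\to B^+$.

The angle difference across a new line $j$ is $q^T\theta$, where $q$ is a difference of two probability vectors. Its limit is $|y_j^Tz|\le1$ with $y_j=(B')^+q/\tau_j$. Since $\tau_j\ge\tau$, $BB^+q=q$, and $\|q\|_1\le2$,

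$$
\tau\|By_j\|_1\le\|q\|_1+\|B((B')^+-B^+)q\|_1\le2+\alpha
$$

for small $\epsilon$. $\square$

### A.2 Converse to revenue adequacy

*Proof of Theorem 3.* Condition 3 clearly implies condition 1.

Suppose condition 1 holds. The region of that network contains $\pm z^t$, and $z^s$ maximizes the rent at prices $\nu^s$. Thus $|R_{st}|\le R_{ss}$, which is Hogan's inequality. The region contains a neighborhood of $0$ in $Z$, so $R_{ss}>0$ unless $\nu^s$ is orthogonal to $Z$. This proves condition 2.

Suppose condition 2 holds. For each $s$ with $R_{ss}>0$, set $y_s=-\nu^s/R_{ss}$. Apply Theorem 2(a) to these vectors with a sufficiently small $\tau$. The resulting region $Q$ contains every $z^t$, because $z^t\in P$ and $|y_s^Tz^t|\le1$. If $R_{ss}>0$, then $y_s^Tz\le1=y_s^Tz^s$ on $Q$, so $z^s$ maximizes the rent. Otherwise $\nu^s$ is a multiple of $\mathbf 1$ and the rent vanishes on $Q$. This proves condition 3.

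For uniqueness, consider each $s$ for which the stated inequalities are strict. Add the vectors $y_s\pm\alpha u$ to the list, where $u$ ranges over a basis of the orthogonal complement of $z^s$. For small $\alpha>0$, every $z^t$ remains in $Q$.

Every $z\in Q$ now satisfies $y_s^Tz+\alpha|u^Tz|\le1$ for each such $u$. If $y_s^Tz=1$, then $z$ is a multiple of $z^s$ and hence equals $z^s$. For any other $z\in Q$, competitiveness gives

$$
C_s(z)-C_s(z^s)\ge(\nu^s)^T(z-z^s)=R_{ss}(1-y_s^Tz)>0.\qquad\square
$$

## B Technical results on planning without a tax

### B.1 Convexity criterion

*Proof of Theorem 5.* Subgradients of $F$ satisfy (4). Conversely, if (4) holds, then $F(d)=\max_s\{c^Tg^s+(\pi^s)^T(d-d^s)\}$ interpolates the bills. The two conditions are therefore equivalent.

Suppose the dispatches are market outcomes on some network, with generator prices $\lambda^s$ and load prices $\pi^s$. The vector $g^s$ minimizes $(c-\lambda^s)^Tg$ over a box that also contains $g^t$. Together with $R_{st}\le R_{ss}$, this gives

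$$
c^T(g^t-g^s)\ge(\lambda^s)^T(g^t-g^s)\ge(\pi^s)^T(d^t-d^s).
$$

This argument holds for any $\delta$, provided that all demand is served.

Now suppose (4) holds, and let the constant load have demand $d_0>0$. In scenario $s$, price the generators at cost and the loads at $\pi^s$, and then add $M$ to the price of the constant load. These pairs are competitive, and

$$
R_{st}=(\pi^s)^Td^t-c^Tg^t+Md_0.
$$

By (4), $R_{st}\le R_{ss}$. For large $M$, every $R_{st}$ is positive, so Theorem 3 applies. If $F$ is strictly convex and the demands are distinct, its subgradients satisfy (4) strictly for $t\ne s$, which gives uniqueness. $\square$

### B.2 Complete control

Under Assumption 3, every fuel bill lies in $[0,b]$, where $b=c_{\max}Dm$. Call scenario $s$ *separated* if there is a vector $\pi\le\delta\mathbf 1$ such that

$$
\pi^Td^s-|\pi^Td^t|>2b\qquad\text{for all }t\ne s.\tag{5}
$$

**Lemma 8.** *On any network, consider feasible dispatches that serve all demand. Suppose they solve (1) outside some set of separated scenarios. Then they are implementable, uniquely in that set.*

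*Proof.* For $s$ in the set, price the generators at cost and the loads at $\pi$. The pair is competitive because $\pi\le\delta\mathbf 1$. For $t\ne s$,

$$
R_{ss}\ge\pi^Td^s-b>|\pi^Td^t|+b\ge|R_{st}|.
$$

For any other $s$, use market prices on the given network. These satisfy condition 2 of Theorem 3, as in Appendix A.2, since $\pm z^t\in P$. Apply Theorem 3. $\square$

*Proof of Theorem 6.* For each random demand $d_i^s$, let $u_i^s$ be $+1$ above its median and $-1$ below it. At the median, use an independent coin biased so that $\mathbf Eu_i^s=0$. Set $u_i^s=0$ at the other loads.

At each random load, $\mathbf E[u_i^sd_i^s]$ is the mean absolute deviation, which is at least $\sigma$. Also $\mathbf E[u_i^sd_i^t]=0$ for $t\ne s$. For fixed $s$ and $t$, the products are independent across $i$ and lie in $[-1,1]$.

By Hoeffding's inequality, a one-sided deviation of their sum by $\sigma m/4$ has probability at most $\exp(-\sigma^2m/32)$. A union bound shows that, with the stated probability,

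$$
(u^s)^Td^s>\frac{3\sigma m}4,\qquad |(u^s)^Td^t|<\frac{\sigma m}4\qquad\text{for all }s\ne t.
$$

Then $\pi=(4Dc_{\max}/\sigma)u^s$ satisfies (5). Every scenario is separated, and Lemma 8 applies.

Finally, take any feasible plan for the central problem and apply this conclusion to its expanded network. The same dispatches become market outcomes at arbitrarily small extra cost. Hence $J^{\rm market}\le J^{\rm central}$, and the reverse inequality holds by definition. $\square$

### B.3 Sharp threshold

Let $x$ be uniform on $[-1,1]$. Write $\Lambda(u)=\log\mathbf E\exp(ux)$ and $\Lambda^\star(x)=\sup_u(ux-\Lambda(u))$. We use the following known result.

**Theorem ([11]; see also [13, 14]).** *We have $\mathbf E\Lambda^\star(x)=\log\omega$. For every $\epsilon>0$, the expected volume of the convex hull of at least $(\omega+\epsilon)^m$ independent uniform points in $[0,1]^m$ tends to 1 as $m\to\infty$.*

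*Proof of Theorem 7(a).* Let $\ell=\log\omega$, and choose $\alpha>0$ with $\log(\omega-\epsilon)\le\ell-5\alpha$. Let $\phi(x)$ be the maximizer of $ux-\Lambda(u)$ over $|u|\le T$. It is unique and odd in $x$, since $\Lambda$ is strictly convex and even. By monotone convergence, we can fix $T$ so that

$$
\mathbf E[\phi(x)x-\Lambda(\phi(x))]>\ell-\alpha.
$$

Restrict the demand vectors to the $m$ random loads, and write $d^t=(\mathbf 1+x^t)/2$. Fix $s$ and set $u_i=\phi(x_i^s)$. By the law of large numbers, with probability $1-o(1)$,

$$
u^Tx^s-\sum_i\Lambda(u_i)\ge(\ell-2\alpha)m,\qquad |\mathbf 1^Tu|\le\alpha m/2.
$$

Condition on such an $x^s$. For $t\ne s$, the Chernoff bound gives

$$
\Pr\left(|u^Tx^t|\ge u^Tx^s-2\alpha m\right)\le2\exp\Big(\sum_i\Lambda(u_i)-u^Tx^s+2\alpha m\Big)\le2\exp(-(\ell-4\alpha)m).
$$

The probability that this occurs for some $t\ne s$ is at most $2\exp(-\alpha m)$. Otherwise, for all $t\ne s$,

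$$
u^Td^s-|u^Td^t|\ge\frac{u^Tx^s-|u^Tx^t|}2-|\mathbf 1^Tu|>\frac{\alpha m}2.
$$

Take $K=4DT/\alpha$ and $\pi=(4Dc_{\max}/\alpha)u$, extended by zero to the other loads. Then $\pi\le\delta\mathbf 1$ and (5) holds. Each scenario is therefore separated with probability $1-o(1)$. Let $\mathcal S$ be the set of separated scenarios and apply Lemma 8. $\square$

*Proof of Theorem 7(b).* Use the two plants of Section 4, now with dirty capacity $10m$ and clean capacity $7m$, on a star with ample capacity. Besides the $m$ uniform loads, include a constant load $3m$ and one variable load. The variable load is $0$, $3m$, or $6m$, each in one third of the scenarios. Call these the low, middle, and high scenarios. Total demand is at most $10m$. In a middle scenario it lies in $[6m,7m]$, so a tax $w>1$ gives zero emissions.

By the cited theorem, applied with $\epsilon/2$, the random part of a middle scenario lies with probability $1-o(1)$ in both the convex hull of the low random parts and that of the high random parts. In this case $d^s=\sum_ta_td^t$ is a convex combination with total weight $1/2$ on low scenarios and $1/2$ on high scenarios.

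Consider market outcomes that serve all demand on any network. They satisfy (4) by Appendix B.1, so $c^Tg^s\le\sum_ta_tc^Tg^t$. The bill equals total demand plus clean output, so the same inequality holds for clean output. Clean output is at most $4m$ in a low scenario and at most $7m$ in a high one. It is therefore at most $11m/2$ in scenario $s$, and the dirty plant produces at least $6m-11m/2=m/2$. $\square$
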